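# A SHORT PROOF OF LAI'S BOUNDS FOR AN ASSIGNMENT HEURISTIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lai's heuristic for the $m\times m$ assignment problem keeps $d$ cheap edges for each vertex and solves the problem on the resulting graph $G_d$. Let $n=\lceil m/2\rceil$, let $5\le d\le n$, and let the costs be independent and uniform on $[0,1]$. We give a short proof of Lai's two theorems. The first states that $G_d$ lacks a perfect matching with probability less than $\frac16(d/n)^{d^2-4d-1}$, and always has one if $d>n/2$. The second states that the assignment found has expected cost less than 6. The proof replaces the obstruction in Hall's theorem by one whose sizes depend on a single integer. The failure probability is then at most $4\sum_{k=d}^{n-d}\binom nk^{3-d}$, which is stronger than the original bound. Odd $m$ is included, with the infinite-cost dummy edges of the heuristic treated as forbidden.

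# CHAPTER I

## Introduction

Suppose that $m$ workers must take one each of $m$ jobs, and that giving job $j$ to worker $i$ costs $c_{ij}$. The assignment problem asks for the cheapest way to do this. Lai [5] proposed a heuristic which first discards all but about $2dm$ of the worker–job pairs. Its analysis for random costs has two parts: the remaining pairs very probably contain an assignment, and this assignment is cheap on average. Nearly all the work lies in the first part.

This chapter fixes the terminology and reviews the earlier arguments. The following chapters describe the heuristic and prove both parts.

### I.1 Preliminary definitions

Let $G=(S,T,E)$ be the complete bipartite graph with $|S|=|T|=m\ge2$, and put $n=\lceil m/2\rceil$. The edge costs are independent and uniform on $[0,1]$.

A *perfect matching*, or *assignment*, is a set of edges meeting every vertex exactly once. Its total cost is its *assignment sum*. In a subgraph of $G$, the set of neighbours of a vertex set $Y$ is written $\Gamma(Y)$, and a vertex set is *independent* if no edge joins two of its members.

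### I.2 Previous Work

#### I.2.1 Probability of a perfect matching

Walkup [7] studied the bipartite graph in which every vertex selects $d$ random neighbours from the whole opposite side. By counting violations of Hall's condition, he showed that for $d\ge2$ it has a perfect matching with probability tending to 1.

Lai [5] adapted this method to a graph with four vertex classes. There a violation has three free size parameters. The resulting triple sum is estimated separately in two ranges, using five lemmas, Stirling's inequality, differentiation, a logarithmic series and more than twenty subcases. A journal version is due to Avis and Lai [1]. Its text was not available to us, so our comparisons are with [5].

Our proof also uses Hall's theorem and a union bound. The two binomial inequalities it needs are standard. Karoński, Overman and Pittel [3], for example, use the first of them in the same way in a connectivity estimate.

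#### I.2.2 Expected value of the assignment sum

Walkup [6] proved that the expected optimal sum is less than 3. He chose a matching in a graph of cheap edges and bounded its cost through order statistics. Lai uses this idea, and so does Section III.4.

Karp, Rinnooy Kan and Vohra [4] later obtained expected cost at most $3+O(m^{-\alpha})$, for some $\alpha>0$. Their result concerns a different heuristic, based on Walkup's graph with $d=2$.

### I.3 Summary of the paper

Chapter II defines the heuristic. The proof in Chapter III has three steps.

(1) If there is no perfect matching, then some $k$ vertices of one class have no edge to $n-k$ vertices of the preceding class or to $n-k$ vertices of the following class. This reduction is the new ingredient.

(2) There are at most $4\binom nk^3$ such configurations, and each occurs with probability at most $\binom nk^{-d}$. This gives Theorem 1.

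(3) Conditioning on $G_5$ gives Theorem 2 for all $d\ge5$ at once.

Apart from elementary facts about order statistics, the only result quoted without proof is the König–Hall theorem.

# CHAPTER II

## The heuristic

Without looking at the costs, split $S$ into $S_1,S_2$ and $T$ into $T_1,T_2$, with every part of size $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$. Arrange these four *classes* in a cycle,
$$(V_0,V_1,V_2,V_3)=(S_1,T_1,S_2,T_2),$$
with subscripts read modulo 4. For $1\le d\le n$, the heuristic of [5] is as follows.

(1) Each vertex of $V_i$ selects its $d$ cheapest edges to $V_{i+1}$. If there are fewer than $d$, which requires $m$ odd and $d=n$, it selects them all. The selected edges form the graph $G_d$.

(2) A cheapest matching of maximum cardinality is found in $G_d$.

(3) Any vertices left over are matched greedily in $G$.

Each edge of $G$ is examined by exactly one of its ends. The selections of different vertices are therefore independent, and each is a uniformly random subset of the prescribed size.

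For odd $m$, the description in [5] fills the two short classes with dummy vertices $s$ and $t$. The edge $(s,t)$ costs 0, and all other edges at $s$ or $t$ cost $\infty$. The real edges selected are then exactly those above, and $(s,t)$ is always selected. Hence every perfect matching of our $G_d$ extends to one of the padded graph at no cost, and Theorem 1 holds for that graph too. In steps (2) and (3) we regard infinite-cost edges as forbidden, so that the output is an assignment for the original problem. The dummy vertices can then be omitted.

# CHAPTER III

## Probabilistic analysis of the heuristic

### III.1.1 Definition of blocking k-triple

Let $0<k<n$. A triple $(A,B,C)$ is a *blocking $k$-triple* in $G_d$ if, for some $i$,

(1) $A\subseteq V_{i-1}$, $B\subseteq V_i$ and $C\subseteq V_{i+1}$,

(2) $|B|=k$ and $|A|=|C|=n-k$,

(3) no edge of $G_d$ joins $B$ to $A\cup C$.

### III.1.2 König–Hall theorem

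The theorem [2] states that a bipartite graph with $|S|=|T|$ has a perfect matching if and only if $|\Gamma(Y)|\ge|Y|$ for all $Y\subseteq S$. For $G_d$ it has the following consequence.

**Lemma 1.** *If $G_d$ has no perfect matching, then it has a blocking $k$-triple with $d\le k\le n-d$.*

*Proof.* Take $Y\subseteq S$ with $|\Gamma(Y)|<|Y|$. The set $X=Y\cup(T-\Gamma(Y))$ is independent. Writing $x_j=|X\cap V_j|$, we have
$$x_0+x_1+x_2+x_3=|X|\ge m+1\ge 2n .$$
Thus one of $x_0+x_1$ and $x_2+x_3$ is at least $n$, and so is one of $x_1+x_2$ and $x_3+x_0$. The two sums so obtained share exactly one index $i$. Hence
$$x_{i-1}+x_i\ge n,\qquad x_i+x_{i+1}\ge n. \tag{*1}$$

We may assume that $0<x_i<n$. To see this, note that $x_j=n$ forces $x_{j-1}=0$, because every vertex of $V_{j-1}$ has a neighbour in $V_j$.

* If $x_i=0$, then $x_{i-1}=n$ by (\*1), so $x_{i-2}=0$. Then $X$ lies within $S$ or within $T$, contrary to $|X|>m$. So every index satisfying (\*1) has $x_i>0$.
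* If $x_i=n$, then $x_{i-1}=0$, so $x_{i+1}+x_{i+2}\ge n$. Thus $i+1$ also satisfies (\*1), and $x_{i+1}<n$ because $x_i\ne0$. Replace $i$ by $i+1$.

Put $B=X\cap V_i$ and $k=x_i$. By (\*1) there are sets $A\subseteq X\cap V_{i-1}$ and $C\subseteq X\cap V_{i+1}$ of size $n-k$. Since $X$ is independent, $(A,B,C)$ is a blocking $k$-triple.

All three sets are nonempty. A vertex of $A$ does not select all of $V_i$, so it selects $d$ vertices of $V_i-B$. This gives $d\le n-k$. Likewise a vertex of $B$ selects $d$ vertices of $V_{i+1}-C$, which gives $d\le k$. Q.E.D.

### III.2 Two Inequalities

The following standard facts are proved in Appendix A.

**Lemma 2.**

(2.1) *For integers $0<k<n$,*
$$\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\le\binom nk^{-1}.$$

(2.2) *For integers $0\le a\le N$ and $1\le d\le N$,*
$$\binom ad\binom Nd^{-1}\le\Big(\frac aN\Big)^d .$$

### III.3 Probability of a perfect matching in $G_d$

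Let $q_d$ be the probability that $G_d$ has no perfect matching. If $d>n/2$, the range of $k$ in Lemma 1 is empty, so a perfect matching always exists.

Suppose that $d\le n/2$, so that every class has size $N$ with $d\le N\le n$. By (2.2), the selection of a given vertex avoids $y$ given vertices of the next class with probability
$$\binom{N-y}{d}\binom Nd^{-1}\le\Big(1-\frac yN\Big)^d\le\Big(1-\frac yn\Big)^d .$$

Fix $A,B,C$ satisfying conditions (1) and (2) of Section III.1.1. The triple is blocking exactly when the $n-k$ vertices of $A$ all avoid $B$ and the $k$ vertices of $B$ all avoid $C$. By independence and (2.1), this has probability at most
$$\Big(1-\frac kn\Big)^{d(n-k)}\Big(\frac kn\Big)^{dk}\le\binom nk^{-d}.$$
There are four choices of $i$, and at most $\binom nk$ choices for each of $A$, $B$ and $C$. Lemma 1 therefore gives
$$q_d\le4\sum_{k=d}^{n-d}\binom nk^{3-d}. \tag{*2}$$

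Now let $5\le d\le n/2$. Every binomial coefficient in (\*2) is at least $\binom nd$, and
$$\binom nd\ge\binom{2d}{d}>\binom{2d}{3}=\frac{d(2d-1)(2d-2)}3\ge24d .$$
Also $\binom nd^{-1}\le(d/n)^d$, by (2.2) with $a=d$. Hence
$$q_d\le\frac{4n}{\binom nd}\binom nd^{-(d-4)}<\frac{n}{6d}\Big(\frac dn\Big)^{d(d-4)}=\frac16\Big(\frac dn\Big)^{d^2-4d-1}.$$
This proves the first of Lai's theorems.

**Theorem 1.** *Let the costs be independent and uniform on $[0,1]$, and let $1\le d\le n=\lceil m/2\rceil$. The probability $q_d$ that $G_d$ has no perfect matching satisfies (\*2), and*
$$q_d\ \begin{cases}<\dfrac16\Big(\dfrac dn\Big)^{d^2-4d-1}, & 5\le d\le n/2,\\[2ex] =0, & d>n/2.\end{cases}$$

The proof uses only that the selections are independent and uniform. It therefore applies to any independent, identically distributed costs, provided that each vertex breaks ties independently and uniformly at random.

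### III.4 Expected value of the assignment sum

Let $5\le d\le n$, and let $Z_d$ be the assignment sum returned by the heuristic. We condition on the graph $G_5$, without its costs.

Consider a vertex which examines $N$ edges and selects $r=\min(5,N)$ of them for $G_5$. The ranking of its $N$ costs is a uniform permutation independent of their sorted values, and the $j$th smallest value has mean $j/(N+1)$. The graph $G_5$ reveals only which $r$ edges come first at each vertex. Given $G_5$, the rank of a selected edge $e$ is therefore uniform on $\{1,\dots,r\}$. Since $N\ge(m-1)/2$, its cost $c_e$ satisfies
$$E(c_e\mid G_5)=\frac{r+1}{2(N+1)}\le\frac6{m+1}. \tag{*3}$$

If $G_5$ has a perfect matching, let $M$ be the first one in a fixed ordering of all assignments. Then $M$ is determined by $G_5$, so by (\*3) its conditional expected cost is at most $6m/(m+1)$. As $G_5\subseteq G_d$, the heuristic returns an assignment costing no more than $M$. If $G_5$ has no perfect matching, we use $Z_d\le m$. Thus
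$$E(Z_d)\le\frac{6m}{m+1}+m\,q_5=6-\frac{6-m(m+1)q_5}{m+1}. \tag{*4}$$

For $n<10$, Theorem 1 gives $q_5=0$. For $n\ge10$, we have $m(m+1)\le2n(2n+1)\le5n^2$, and Theorem 1 gives
$$m(m+1)\,q_5<5n^2\cdot\frac16\Big(\frac5n\Big)^4=\frac{3125}{6n^2}<6 .$$
In both cases the right side of (\*4) is less than 6. This proves the second theorem.

**Theorem 2.** *Let the costs be independent and uniform on $[0,1]$, and let $5\le d\le n=\lceil m/2\rceil$. Then the assignment sum $Z_d$ found by the heuristic of Chapter II satisfies $E(Z_d)<6$.*

# CHAPTER IV

## Conclusion

Lemma 1 discards one of the four parts of a Hall obstruction and trims the other three to sizes $n-k$, $k$ and $n-k$. The number of obstructions and the probability of each are then bounded by powers of the same binomial coefficient. The optimization over several size parameters, which occupies most of the analysis in [5], is no longer needed.

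The shorter argument also gives more. For fixed $d\ge4$, inequality (\*2) yields $q_d=O(n^{-(d^2-3d-1)})$, whereas the bound of [5] is $O(n^{-(d^2-4d-1)})$ and requires $d\ge5$. In particular, $G_4$ already has a perfect matching with probability $1-O(n^{-3})$.

# APPENDIX A

## Proof of Lemma 2

(2.1) The number $\binom nk(k/n)^k(1-k/n)^{n-k}$ is a binomial probability, so it is at most 1.

(2.2) If $a<d$, the left side is 0. Otherwise it equals $\prod_{j=0}^{d-1}\frac{a-j}{N-j}$, and each factor is at most $a/N$. Q.E.D.
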